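# A SHORT PROOF OF CHIU'S APPROXIMATION TO THE DISTRIBUTION OF A BANDWIDTH ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Kernel regression on an equally spaced circular design is considered, with the bandwidth chosen by Mallows' criterion and the noise variance known. Chiu (1990) approximated the distribution of this bandwidth by that of a shifted, weighted sum of independent chi-squared variables. A short, self-contained proof is given. It rests on the variance of a quadratic form, the fundamental theorem of calculus and Lindeberg's replacement argument. No cumulant calculation, chaining argument or earlier consistency theorem is used. The regression function satisfies Chiu's smoothness and boundary conditions. The errors are independent and need only bounded fourth moments. The kernel is a symmetric, compactly supported density with a Lipschitz derivative.

*Key words and phrases.* Kernel regression, bandwidth selection, Mallows' criterion, quadratic form, Lindeberg's method.

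## 1. Introduction.

Suppose that we observe
$$Y(t)=m(x_t)+\varepsilon(t),\qquad x_t=t/T,\quad t=0,\ldots,T-1,$$
where the errors are independent and centered, with known variance $\sigma^2>0$. For a symmetric density $w$ on $[-\frac12,\frac12]$ and a bandwidth $0<\beta\le1$, the kernel estimate of $m$ is
$$\hat m_\beta(x_t)=(T\beta)^{-1}\sum_{u\in\mathbb Z}w\{u/(T\beta)\}\,Y(t+u).$$
The design is circular: indices are read modulo $T$. A good bandwidth should make the risk
$$R_T(\beta)=E\sum_{t=0}^{T-1}\{\hat m_\beta(x_t)-m(x_t)\}^2$$
small, and a standard choice is the minimizer of the risk estimate of Mallows (1973).

Rice (1984) proved that this choice is consistent and asymptotically normal. Härdle, Hall and Marron (1988) obtained related limit theorems for a family of selectors, assuming finite moments of all orders. Chiu (1990) derived the weighted chi-squared approximation studied here. His proof takes consistency from Rice, controls the signal through the decay of Fourier coefficients, and evaluates cumulants of every order by summing over indecomposable partitions. More recently, Benhenni, Girard and Louhichi (2021) extended results of Härdle, Hall and Marron to martingale difference errors. In that harder setting they use moments of order above 16, chaining and a martingale central limit theorem.

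Our purpose is to give a simpler proof of Chiu's theorem. As in the earlier work, we linearize the derivative of the criterion. The first and second derivatives of its random part are quadratic forms, and one variance bound covers both. Integrating the bound on the second derivative gives a single inequality, (3.9) below. It yields consistency, the rate of convergence and the passage from the random bandwidth to a fixed one. What remains is one circulant quadratic form in the errors. All its rows have the same norm, so the errors can be replaced by Gaussian ones in a few lines, and diagonalization then produces Chiu's sum.

The tools are classical, and only their use to shorten this proof is claimed as a contribution. Bounding a supremum by the integral of a derivative is the simplest Sobolev inequality. The replacement method is due to Lindeberg (1922), and the invariance principle for quadratic forms to Rotar' (1973) [see also Chatterjee (2005)]. The identification of the leading term with a weighted periodogram is Chiu's. The only limit theorems we quote are Lyapunov's central limit theorem and Lévy's continuity theorem.

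## 2. Asymptotic distribution.

Mallows' criterion is
$$\hat R_T(\beta)=\sum_{t=0}^{T-1}\{Y(t)-\hat m_\beta(x_t)\}^2-T\sigma^2+2\sigma^2w(0)/\beta .$$
Put $\mu=\int x^2w(x)\,dx$ and
$$A(\theta)=\frac{\sigma^2}{\theta}\int w^2+\frac{\mu^2\theta^4}{4}\int_0^1(m'')^2,\qquad\theta>0.$$
Then $A''>0$. Let $\theta_0$ be the minimizer of $A$, and set $\beta_0=T^{-1/5}\theta_0$.

Let $\hat\beta=T^{-1/5}\hat\theta$ be any measurable minimizer of $\hat R_T$. The minimum may be taken over Rice's range $[aT^{-1/5},bT^{-1/5}]$, where $0<a<\theta_0<b$ are fixed, or over all of $(0,1]$. The results hold in both cases.

With $\lambda_j=2\pi j/T$ and $N=\lfloor(T-1)/2\rfloor$, define
$$W_\beta(\lambda)=(T\beta)^{-1}\sum_uw\{u/(T\beta)\}\cos\lambda u,\qquad V_\beta(\lambda)=\{W_\beta(\lambda)-1\}\frac{\partial}{\partial\beta}W_\beta(\lambda),$$
$$Z(\beta_0)=2\sigma^2\sum_{j=1}^N(X_j-2)V_{\beta_0}(\lambda_j),$$
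where the $X_j$ are independent $\chi^2_2$ variables.

**THEOREM 1.** *Under Assumptions 1–3 in Section 3, as $T\to\infty$,*
$$\sup_x\left|P\{T^{1/10}(\hat\theta-\theta_0)\le x\}-P\left\{-\frac{T^{-3/10}Z(\beta_0)}{A''(\theta_0)}\le x\right\}\right|\to0.\tag{2.1}$$
*If the errors are Gaussian and $X_j=2|\sum_t\varepsilon(t)e^{-i\lambda_jt}|^2/(T\sigma^2)$, then the two random variables in (2.1) differ by $O_P(T^{-(2\alpha-1)/10})$, where $\alpha\in(\frac12,1]$ is the Hölder exponent in Assumption 2.*

**COROLLARY 1.** *Under the same assumptions, $T^{1/10}(\hat\theta-\theta_0)$ converges in law to a centered normal variable with variance $\tau^2/\{A''(\theta_0)\}^2$, where*
$$\tau^2=8\sigma^4\theta_0^{-3}\int(w*v-v)^2>0,\qquad v(x)=-\{xw(x)\}'.$$

**REMARK 1.** These are Theorem 1 and Corollary 1 of Chiu (1990), with a remainder bound added in the Gaussian case. Chiu names no metric for the approximation. His proof matches the limits of the normalized cumulants, and (2.1) is the resulting statement about distribution functions. His evidence that the chi-squared law fits better than the normal law at moderate $T$ comes from simulation, and we make no claim on that point.

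## 3. Assumptions and proofs.

**ASSUMPTION 1.** The errors are independent, with mean zero, variance $\sigma^2>0$ and uniformly bounded fourth moments.

**ASSUMPTION 2.** The function $m$ is not constant, $m(0)=m(1)$, $m'(0)=m'(1)$, and $m''$ is Hölder continuous on $[0,1]$ with exponent $\alpha\in(\frac12,1]$.

**ASSUMPTION 3.** The kernel $w$ is a symmetric probability density vanishing outside $[-\frac12,\frac12]$, and $w'$ is Lipschitz on $\mathbb R$.

Assumption 2 is Chiu's, a constant $m$ being excluded by the definition of $\theta_0$. Assumptions 1 and 3 are weaker than his, which require cumulants of all orders and $w''$ of bounded variation.

Throughout, $T$ is large, $c$ and $C$ denote positive constants, and
$$h=T^{-1/5},\qquad\beta=h\theta\in[1/T,1],\qquad n=T\beta\ge1 .$$
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The vectors $S$ and $S''$ have coordinates $m(x_t)$ and $m''(x_t)$. Sums are converted to integrals by the Riemann bound
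$$n^{-1}\sum_uf(u/n)=\int f+O(1/n),\tag{3.1}$$
which holds uniformly over functions $f$ supported in $[-1,1]$ with a given Lipschitz constant.

For a bounded even function $k$ that vanishes for $|x|\ge\frac12$, let $\Phi[k]$ be the matrix of the filter $y\mapsto n^{-1}\sum_uk(u/n)y(\cdot+u)$. These matrices are symmetric and circulant, so they commute. Each row has at most $2n$ nonzero entries, all of size $O(1/n)$. Hence
$$\|\Phi[k]\|\le C,\qquad\|\Phi[k]\|_F^2\le C/\beta.\tag{3.2}$$
We use
$$H=\Phi[w],\qquad L=H-I,\qquad K=\beta\frac{\partial H}{\partial\beta}=\Phi[v],\qquad J=\beta^2\frac{\partial^2H}{\partial\beta^2}=\Phi[(x^2w)''].$$
By Assumption 3, $\partial H/\partial\beta$ is absolutely continuous in $\beta$. Second derivatives are understood outside a nonrandom null set of bandwidths.

For symmetric $M$, put $q(M)=Y^\top MY-E(Y^\top MY)$. The residual sum of squares is $\|LY\|^2$, and $\operatorname{tr}H=w(0)/\beta$. The rescaled criterion $\hat A_T(\theta)=h\hat R_T(h\theta)$ therefore equals $A_T(\theta)+G(\theta)$, where
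$$A_T(\theta)=hR_T(\beta)=h\|LS\|^2+h\sigma^2\|H\|_F^2,\qquad G(\theta)=h\,q(L^2).\tag{3.3}$$
Lemma 1 treats the deterministic part and Lemma 2 the random part.

**LEMMA 1.** *Under Assumptions 2 and 3, uniformly for $\theta\in[a,b]$,*
$$\|LS\|+\|KS\|=O(h^{-1/2}),\qquad\|LKS\|=O(1),\qquad A_T'(\theta)=A'(\theta)+O(h^\alpha).$$

PROOF. The periodic extension of $m$ has a Lipschitz derivative, although $m''$ may jump at the integers. Accordingly, let $r(t)=\beta^\alpha$ if $\beta\le x_t\le1-\beta$, and $r(t)=1$ otherwise. For $|x|\le\frac12$,
$$m(x_t+\beta x)=m(x_t)+\beta xm'(x_t)+\tfrac12\beta^2x^2m''(x_t)+O\{\beta^2r(t)\}.$$
Integrate this against $w$ and $v$, whose moments of orders $0,1,2$ are $1,0,\mu$ and $0,0,2\mu$. By (3.1), coordinatewise and for all $\beta\in[1/T,1]$,
$$LS=\tfrac12\mu\beta^2S''+O(\beta^2r+1/n),\qquad KS=\mu\beta^2S''+O(\beta^2r+1/n).\tag{3.4}$$
Also $LS''=O(r+1/n)$, because $m''$ is Hölder continuous and the rows of $H$ sum to $1+O(1/n)$.

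For $\theta\in[a,b]$, the terms $1/n=O(h^4)$ are absorbed by the others. Moreover, $\sum_tr(t)=O(Th^\alpha)$ and, since $2\alpha>1$, $\|\beta^2r\|^2=O(Th^5)=O(1)$. The first assertion now follows from (3.4), and the second follows on applying $L$ to the expansion of $KS$.

Finally, (3.1) gives $\beta\operatorname{tr}(HK)=\int wv+O(1/n)$, and $2\int wv=-\int w^2$. Since $\|S''\|^2/T=\int(m'')^2+O(T^{-\alpha})$,
$$\begin{aligned}\theta A_T'(\theta)&=2h\langle LS,KS\rangle+2h\sigma^2\operatorname{tr}(HK)\\&=\mu^2\theta^4\int(m'')^2-\frac{\sigma^2}{\theta}\int w^2+O(h^\alpha)=\theta A'(\theta)+O(h^\alpha).\qquad\square\end{aligned}$$

The leading random term will be $Q(\varepsilon)$, where
$$Q(y)=y^\top By-\sigma^2\operatorname{tr}B,\qquad B=2h^{1/2}\theta_0^{-1}LK\big|_{\beta=\beta_0}.$$

**LEMMA 2.** *Under Assumptions 1–3, $E|G'(\theta)|$ and $E|G''(\theta)|$ are $O(h^{1/2})$ uniformly on $[a,b]$, and*
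$$G'(\theta_0)=h^{1/2}Q(\varepsilon)+O_P(h).$$

PROOF. For symmetric $M$,
$$q(M)=2\langle MS,\varepsilon\rangle+\sum_tM_{tt}\{\varepsilon(t)^2-\sigma^2\}+2\sum_{s<t}M_{st}\varepsilon(s)\varepsilon(t).$$
Each of the three parts is a sum of centered, uncorrelated terms. Taking variances gives
$$E|q(M)|\le C(\|MS\|+\|M\|_F).\tag{3.5}$$
Now $\theta G'=2h\,q(KL)$ and $\theta^2G''=2h\,q(K^2+JL)$. We apply (3.5), bounding the Frobenius norm of each product by that of its first factor times the operator norm of its second. By (3.2), for all $\beta\in[1/T,1]$,
$$E|\theta G'(\theta)|,\ E|\theta^2G''(\theta)|\ \le\ Ch\,(\|LS\|+\|KS\|+\beta^{-1/2}).\tag{3.6}$$
On $[a,b]$ this is $O(h^{1/2})$ by Lemma 1. Lastly, $h^{-1/2}G'(\theta_0)=q(B)=Q(\varepsilon)+2\langle BS,\varepsilon\rangle$, and $\|BS\|=O(h^{1/2})$ by the same lemma. $\square$

We next record the size of $B$. Let $g=w*v-v$, which is not zero because $\int x^4g(x)\,dx=12\mu^2$. By (3.1), at $\beta=\beta_0$ the entry of $LK=HK-K$ at lag $u$ is $n^{-1}\{g(u/n)+O(1/n)\}$ for $|u|<n$, and the other entries vanish. Together with (3.2), this gives
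$$B_{tt}=O(T^{-9/10}),\qquad\|B\|=O(h^{1/2}),\qquad2\sigma^4\|B\|_F^2\to\tau^2>0.\tag{3.7}$$

**LEMMA 3.** *Under Assumptions 1–3, let $\xi$ have independent centered Gaussian coordinates with variance $\sigma^2$. Then, for all real $z$,*
$$|Ee^{izQ(\varepsilon)}-Ee^{izQ(\xi)}|\le C(|z|T^{-2/5}+|z|^3T^{-1/2}).$$

PROOF. For either vector, the centered diagonal part of $Q$ has variance $O(\sum_tB_{tt}^2)=O(T^{-4/5})$. Deleting it accounts for the first term of the bound.

Take $\xi$ independent of $\varepsilon$, and replace $\varepsilon(t)$ by $\xi(t)$ in the off-diagonal part, one index at a time. At step $t$ this part has the form $U+y(t)D$, where $y$ is the current mixed vector and $D=2\sum_{s\ne t}B_{ts}y(s)$. The pair $(U,D)$ is independent of $\varepsilon(t)$ and $\xi(t)$. Expand $\exp[iz\{U+y(t)D\}]$ to second order in $y(t)$. The first two moments of $\varepsilon(t)$ and $\xi(t)$ agree, so the step changes the expectation by at most $C|z|^3E|D|^3$. Since $D$ is a sum of independent centered terms and $B$ is circulant,
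$$ED^4\le C\Big(\sum_sB_{ts}^2\Big)^2=C(\|B\|_F^2/T)^2=O(T^{-2}).$$
Thus $E|D|^3=O(T^{-3/2})$, and there are $T$ steps. $\square$

The eigenvalues of $B$ are $\gamma_j=2T^{-3/10}V_{\beta_0}(\lambda_j)$, $0\le j<T$. For $1\le j\le N$, the orthonormal vectors $(2/T)^{1/2}\cos\lambda_jt$ and $(2/T)^{1/2}\sin\lambda_jt$ both have eigenvalue $\gamma_j$. The coordinates of $\xi$ in the real Fourier basis are again independent Gaussian variables. Hence the $X_j=2|\sum_t\xi(t)e^{-i\lambda_jt}|^2/(T\sigma^2)$ are independent $\chi_2^2$ variables, and
$$Q(\xi)=\sigma^2\sum_{j=1}^N\gamma_j(X_j-2)+O_P(\|B\|)=T^{-3/10}Z(\beta_0)+O_P(h^{1/2}).\tag{3.8}$$
The remainder comes from frequency $0$ and, for even $T$, frequency $\pi$.

PROOF OF THEOREM 1 AND COROLLARY 1. We may suppose that $\hat\theta$ minimizes $\hat A_T$ over $[a,b]$, since the Appendix reduces the range $(0,1]$ to this case. By the fundamental theorem of calculus, Fubini's theorem and Lemma 2, with $\theta$ restricted to $[a,b]$,
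$$E\sup_{|\theta-\theta_0|\le\delta}|G'(\theta)-G'(\theta_0)|\le\int_{|\theta-\theta_0|\le\delta}E|G''(\theta)|\,d\theta\le C\delta h^{1/2}.\tag{3.9}$$

First take $\delta=b-a$. With Lemmas 1 and 2, this gives
$$\sup_{[a,b]}|\hat A_T'-A'|=O_P(h^{1/2}).$$
As $A'(a)<0<A'(b)$, with probability tending to one neither endpoint is a minimizer, and so $\hat A_T'(\hat\theta)=0$. Therefore $A'(\hat\theta)=O_P(h^{1/2})$. Since $A''\ge c$ on $[a,b]$, it follows that $\hat\theta-\theta_0=O_P(h^{1/2})$.

Now take $\delta$ in (3.9) to be an arbitrarily large multiple of $h^{1/2}$. Markov's inequality gives $G'(\hat\theta)=G'(\theta_0)+O_P(h)$. By Lemmas 1 and 2, the equation $\hat A_T'(\hat\theta)=0$ becomes
$$0=A'(\hat\theta)+G'(\theta_0)+O_P(h^\alpha)=A''(\theta_0)(\hat\theta-\theta_0)+h^{1/2}Q(\varepsilon)+O_P(h^\alpha),$$
that is,
$$T^{1/10}(\hat\theta-\theta_0)=-Q(\varepsilon)/A''(\theta_0)+O_P(h^{\alpha-1/2}).\tag{3.10}$$
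For Gaussian errors, (3.10) and (3.8) with $\xi=\varepsilon$ prove the last assertion of the theorem.

By (3.7), the sum $T^{-3/10}Z(\beta_0)$ has variance $2\sigma^4\|B\|_F^2+O(h)\to\tau^2$, and $\sum_j|\gamma_j|^3\le\|B\|\,\|B\|_F^2\to0$. Lyapunov's theorem shows that it has a centered normal limit with variance $\tau^2$. By (3.8) and Lemma 3, $Q(\varepsilon)$ has the same limit, and (3.10) proves the corollary. The two distribution functions in (2.1) thus converge to the same continuous distribution function. Such convergence is uniform, which proves (2.1). $\square$

## APPENDIX

**Minimization over all bandwidths.** Let $\hat\beta$ minimize $\hat R_T$ over $(0,1]$. We show that $P(a\le\hat\theta\le b)\to1$ for some fixed $0<a<\theta_0<b$. On this event $\hat\theta$ also minimizes $\hat A_T$ over $[a,b]$, as required above. The error of the criterion is measured relative to the risk, as in proofs of asymptotic optimality [cf. Li (1986)].

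If $\beta<1/T$, the smoother is $\rho I$ with $\rho=w(0)/(T\beta)$, and
$$\hat R_T(\beta)=(1-\rho)^2\|Y\|^2+(2\rho-1)T\sigma^2\ge T\sigma^2(1-T\sigma^2/\|Y\|^2).$$
By (3.5), $\|Y\|^2/T\to\sigma^2+\int m^2>\sigma^2$ in probability, while $\hat R_T(\beta_0)=O_P(T^{1/2})$. Hence $P(\hat\beta<1/T)\to0$.

For $1/T\le\beta\le1$, we claim that
$$cA(\theta)\le A_T(\theta)\le CA(\theta),\qquad E|\theta G'(\theta)|\le C\{hA(\theta)\}^{1/2}.\tag{A.1}$$
Note that $A(\theta)/h$ is of exact order $T\beta^4+1/\beta$ and that $T/n^2\le1/\beta$. So (3.4) gives $\|LS\|^2+\|KS\|^2\le CA(\theta)/h$, and both upper bounds follow from (3.2), (3.3) and (3.6).

For the lower bound, fix $j\ge1$ such that the $j$th Fourier coefficient of $m$ is nonzero, and put $W=W_\beta(\lambda_j)$. Projection on that frequency gives $\|LS\|^2\ge cT(1-W)^2$, and the Cauchy–Schwarz inequality gives $W^2\le2\beta\|H\|_F^2$. Since $T\ge1/\beta$,
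$$R_T(\beta)\ge c\{T(1-W)^2+W^2/\beta\}\ge c/(2\beta).$$
By (3.1), $1-W=\int w(x)(1-\cos2\pi j\beta x)\,dx+O(1/n)$. The integral is at least $c\beta^2$, because its ratio to $\beta^2$ is positive and continuous on $(0,1]$ and has a positive limit at $0$. Thus $T\beta^4\le C\{T(1-W)^2+1/\beta\}\le CR_T(\beta)$, which completes (A.1).

Now let $\Delta=\int|G'(\theta)|/A(\theta)\,d\theta$, the integral being taken over $1/T\le h\theta\le1$. By (A.1),
$$E\Delta\le Ch^{1/2}\int_0^\infty\frac{d\theta}{\theta A(\theta)^{1/2}}=O(h^{1/2}).$$
Between $\theta_0$ and $\hat\theta$ the function $A$ is at most $A(\hat\theta)$. When $\hat\beta\ge1/T$, the inequality $\hat A_T(\hat\theta)\le\hat A_T(\theta_0)$ therefore gives
$$cA(\hat\theta)\le A_T(\hat\theta)\le A_T(\theta_0)+|G(\hat\theta)-G(\theta_0)|\le CA(\theta_0)+\Delta A(\hat\theta).$$
With probability tending to one, $\Delta\le c/2$, and then $A(\hat\theta)\le2CA(\theta_0)/c$. Since $A$ tends to infinity at $0$ and at $\infty$, this confines $\hat\theta$ to a fixed interval $[a,b]$. $\square$

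## REFERENCES

BENHENNI, K., GIRARD, D. A. and LOUHICHI, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

CHATTERJEE, S. (2005). A simple invariance theorem. arXiv:math/0508213.

CHIU, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. *Ann. Statist.* **18** 1696–1711.

HÄRDLE, W., HALL, P. and MARRON, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–101.

LI, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

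RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

ROTAR', V. I. (1973). Some limit theorems for polynomials of second order. *Teor. Veroyatnost. i Primenen.* **18** 527–534.
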